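# Bernstein–Talagrand inequalities for nonstationary Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alquier, Doukhan and Fan proved a Bernstein inequality for separately Lipschitz functions of $n$ steps of a nonhomogeneous Markov chain that contracts on average. Its variance term is of order $n$, even for statistics that fluctuate far less, such as a maximum or an operator norm. Under the same assumptions, we replace $n$ by the squared Euclidean norm $m\le n$ of the local Lipschitz coefficients, with an explicit logarithmic correction. Up to a numerical factor, the new variance term never exceeds the old one, and it is optimal jointly in $n$, $m$, the contraction rate and the noise parameters. For bounded noise, we obtain Talagrand's convex distance inequality with the optimal dependence on the contraction rate. As an application, we select the period of an autoregressive predictor assessed by its largest errors.

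## 1 Introduction

Generalization bounds for time series rest on deviation inequalities for functions $f(X_1,\dots,X_n)$ of dependent observations. Many series have seasonal or drifting dynamics, so these inequalities should not require stationarity.

Alquier, Doukhan and Fan (2019), hereafter ADF, obtained such an inequality for chains that contract on average at rate $\rho$. Put $\tau=1+\rho+\dots+\rho^{n-1}$. Suppose that the initial state and the noise satisfy Bernstein's moment condition with parameters $(V_1,M)$ and $(V_2,M)$. Their Theorem 3.1 gives, for separately Lipschitz $f$, a Bernstein bound with scale $M\tau$ and variance term of order $\tau^2(V_1+nV_2)$. This is the right order for a sum. For a maximum, a norm or a sum of a few extreme losses, the factor $n$ is much too large.

In this paper we let the Lipschitz coefficients depend on the trajectory. Suppose that
$$f(x)-f(y)\le\sum_t c_t(x)d(x_t,y_t),\qquad 0\le c_t(x)\le1,\qquad \sum_tc_t(x)^2\le m.$$
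We prove, up to a numerical constant, a Bernstein inequality with the same scale and with variance term
$$V_{(n,m)}=\tau^2(V_1+mV_2)+m\tau M^2\log^2\left(1+\sqrt{\frac{n\tau V_2}{mM^2}}\right).\tag{1}$$
Every separately Lipschitz function qualifies with $m=n$. Convex 1-Lipschitz functions qualify with $m=1$, and for them $n$ becomes $\log^2n$. No assumption on the chain is added, and each term of (1) is necessary. Our numerical constant is large: the gain is in the order of the bound, and the constants of ADF remain better when $m$ is comparable to $n$.

After a review of earlier work, Section 2 sets up the notation. Section 3 states the main lemma and derives the inequalities from it. Section 4 treats periodic autoregression. The remaining proofs are in Section 5.

### 1.1 State of the art

The martingale method of ADF comes from Dedecker and Fan (2015). It was extended to weaker conditions on the noise by Dedecker et al. (2019), to stochastic approximation by Fan et al. (2022), and to infinite memory by Doukhan and Fan (2024). These works use deterministic Lipschitz coefficients, so they do not distinguish a maximum from a sum. Results specific to scalar or matrix sums are given by Joulin and Ollivier (2010), Durmus et al. (2021) and Zanetti (2026).

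For independent bounded variables, trajectory-dependent coefficients are handled by the convex distance inequality of Talagrand (1995). For unbounded variables a logarithmic loss appears. Huang and Tikhomirov (2023) determined its order for convex Lipschitz functions.

Marton (1996b) and Samson (2000) extended Talagrand's inequality under conditions in total variation, which our chains need not satisfy. Djellout et al. (2004) obtained dimension-free bounds from contraction in the quadratic Wasserstein distance $W_2$.

The closest result is that of Wintenberger (2015). He proved inequalities of the form of our Proposition 3.2 from $L^2$ coupling bounds and a weak transport inequality for each transition. The latter forces sub-Gaussian tails, so it does not follow from Bernstein's condition. Even for bounded noise, $L^2$ coupling can lose a power of $\tau$. For example, simple random walk absorbed at $0$ has $\rho=1$ and $\tau=n$. Its laws after $k$ steps from $0$ and from $2$ are at $W_2$ distance of order $k^{1/4}$. The squared norm of the matrix of coupling coefficients is then at least of order $n^{5/2}$, whereas Proposition 3.2 gives the correct order $n^2$.

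Our main new step is an isoperimetric inequality for blocks of about $\tau$ steps, which needs contraction in $L^1$ only. Several of the other tools are borrowed. Lemma 5.2 adapts the coupling of Marton (1996a). Lemma 5.3 uses a stopping argument of John–Nirenberg type. Lemma 5.4 is a form of the infimum convolution property of Maurey (1991), in the weak version studied by Gozlan et al. (2017), and its proof uses a good-$\lambda$ inequality in the manner of Burkholder and Gundy. The induction over blocks is a functional version of the coupling arguments of Marton, Samson and Wintenberger.

## 2 Notations

Let $(\mathcal X,d)$ be a complete separable metric space and $n\ge2$. Let $X=(X_1,\dots,X_n)$ be a Markov chain with transition kernels $P_t$ having finite first moments. We add a fixed point $X_0$ and let $P_1(x,\cdot)$ be the law of $X_1$ for every $x$.

We assume that there are $\rho\in[0,1]$ and Markov kernels $\Pi_t$ on $\mathcal X^2$ such that $\Pi_t(x,x',\cdot)$ is a coupling of $P_t(x,\cdot)$ and $P_t(x',\cdot)$, and
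$$\Pi_td(x,x'):=\int d(y,y')\,\Pi_t(x,x',dy,dy')\le\rho\,d(x,x').\tag{2}$$
We call the chain with kernels $\Pi_t$ the *coupled chain*. The size of a transition is measured by the random variable
$$H_{t,x}=\int d(Y,y)\,P_t(x,dy),\qquad Y\sim P_t(x,\cdot).$$

ADF consider $X_t=F_t(X_{t-1},\varepsilon_t)$, with i.i.d. noise in a metric space $(\mathcal Y,d')$, $\rho<1$, and
$$\mathbb E\,d(F_t(x,\varepsilon_t),F_t(x',\varepsilon_t))\le\rho\,d(x,x'),\qquad d(F_t(x,y),F_t(x,y'))\le Cd'(y,y').$$
This is a special case, in which $\Pi_t$ drives both copies by the same noise. Their moment conditions bear on $H_{1,x}$ and on $G_\varepsilon(\varepsilon_t)$, where $G_\varepsilon(y)=C\,\mathbb E\,d'(y,\varepsilon_2)$. The variable $G_\varepsilon(\varepsilon_t)$ dominates $H_{t,x}$ for $t\ge2$.

Put
$$\tau=\sum_{i<n}\rho^i,\qquad \ell=\min\{n,\lceil(1-\rho)^{-1}\rceil\},\qquad N=\lceil n/\ell\rceil\le 2n/\ell.$$
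Since $\rho^i\ge1-i(1-\rho)$ and $(\ell-1)(1-\rho)\le1$,
$$\ell/2\le\sum_{i<\ell}\rho^i\le\tau\le\ell.\tag{3}$$
We split $\{1,\dots,n\}$ into consecutive blocks $B_1,\dots,B_N$ of length $\ell$, the last one possibly shorter.

A *slope* of $f:\mathcal X^n\to\mathbb R$ is a map $c:\mathcal X^n\to[0,\infty)^n$ such that
$$f(x)-f(y)\le\sum_{t=1}^nc_t(x)\,d(x_t,y_t)\qquad\text{for all }x,y.$$
Write $|c|$ for the Euclidean norm. For $1\le m\le n$, let $\mathcal L_m$ be the class of functions having a slope with $c_t\le1$ and $|c|^2\le m$ everywhere. Here are three examples.

- $\mathcal L_n$ is exactly the class of separately Lipschitz functions of ADF.
- If the $h_t$ are 1-Lipschitz, the sum of the $m$ largest values $h_t(x_t)$ belongs to $\mathcal L_m$. Take for $c$ the indicator of a maximizing set.
- If $\mathcal X$ is Euclidean, every convex 1-Lipschitz function on the Euclidean space $\mathcal X^n$ belongs to $\mathcal L_1$. Take the norms of the components of a subgradient. This includes the operator norm of the data matrix.

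We study the tails of $S_n=f(X)-\mathbb Ef(X)$.

## 3 Main results

Throughout, $K=10^6$ and $C_0=20K$. These constants are not optimized.

### 3.1 Main lemma: self-normalized bounds

Let $r>0$, $p\ge0$ and $a_0\in[1/r,\infty]$. Consider the following conditions, required for all $t,x,x'$, all 1-Lipschitz $h:\mathcal X\to\mathbb R$ and all real $a$ with $|a|\le a_0$:
$$\int e^{a(h(y)-P_th(x))}P_t(x,dy)\le e^{a^2r^2/\ell},\tag{A1}$$
$$\int e^{a(d(y,y')-\Pi_td(x,x'))}\,\Pi_t(x,x',dy,dy')\le e^{a^2r^2/\ell},\tag{A2}$$
$$\ell\,P_t\big(x,\{h-P_th(x)>y\}\big)\le p\,e^{a^2r^2-|a|y}\quad\text{for all }y\ge r.\tag{A3}$$
Thus $r$ is the scale of the fluctuations over one block, and $p$ controls the probability that a single step of the block exceeds this scale.

**Lemma 3.1.** *Assume (2) and (A1)–(A3). Let $f$ be measurable with slope $c$, and let $f(X)$ be integrable. Suppose that $0<\beta\le a_0/K$, that $\Gamma$ is measurable, and that for all $x$,*
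$$\max_j\sum_{t\in B_j}c_t(x)\le\beta,\qquad\sum_{j=1}^N\Big(\sum_{t\in B_j}c_t(x)\Big)^2\le\Gamma(x).$$
*Put $\mathcal R=Np\min(1,K^2r^2\beta^2)$. Then*
$$\mathbb E\exp\big(S_n-K^2r^2\Gamma(X)\big)\le e^{\mathcal R},\qquad \mathbb E\,e^{-S_n}\le\exp\big(K^2r^2\,\mathbb E\Gamma(X)+\mathcal R\big).$$

The value $\beta=\infty$ is allowed when $a_0=\infty$. By the Cauchy–Schwarz inequality, any measurable $\Gamma\ge\ell|c|^2$ is admissible. The lemma is proved in Section 5.

To check its conditions, note that $|h(Y)-P_th(x)|\le H_{t,x}$. By the triangle inequality, the centered variable in (A2) is bounded in absolute value by the sum of two variables distributed as $H_{t,x}$ and $H_{t,x'}$. So if $\xi$ is the centered variable in (A1) or (A2), and $\Phi$ is convex and nondecreasing,
$$\mathbb E\,\Phi(|\xi|)\le\sup_x\mathbb E\,\Phi(2H_{t,x}).\tag{4}$$

### 3.2 Application: Bernstein inequality

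**Theorem 3.1.** *Assume (2). Suppose that $M>0$ and $V_1,V_2\ge0$ satisfy, for all integers $k\ge2$, all $t\ge2$ and all $x$,*
$$\mathbb EH_{1,x}^k\le\frac{k!}2V_1M^{k-2},\qquad \mathbb EH_{t,x}^k\le\frac{k!}2V_2M^{k-2}.\tag{5}$$
*Let $f\in\mathcal L_m$, let $\delta=M\tau$, and define $V_{(n,m)}$ by (1). Then, for $0\le s\le1/\delta$,*
$$\mathbb E\exp(\pm sS_n/C_0)\le\exp\big(s^2V_{(n,m)}\big).$$
*Consequently, for all $u>0$,*
$$\mathbb P\Big(\pm S_n\ge C_0\big(2\sqrt{V_{(n,m)}u}+\delta u\big)\Big)\le e^{-u}.$$

The assumptions of ADF's Theorem 3.1 imply (2) and (5). That theorem has the same $\delta$ and the variance term
$$V_{(n)}=\tau^2V_1+V_2\sum_{k=1}^{n-1}\Big(\sum_{i<k}\rho^i\Big)^2.$$
Since $\sum_{i<k}\rho^i\ge k\tau/n$, we have $V_{(n)}\ge\tau^2(V_1+nV_2/8)$. Using $\log(1+x)\le x$, we get $V_{(n,m)}\le16V_{(n)}$ for all values of the parameters. On the other hand, for fixed $\rho<1$, $M$, $V_1$ and $V_2>0$,
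$$V_{(n,m)}/V_{(n)}=O\big((m/n)\log^2(2n/m)\big),$$
which tends to zero whenever $m=o(n)$.

*Proof.* Put $\lambda=s/C_0$ and $\zeta=\sqrt{n\tau V_2/(mM^2)}$. Expanding the exponential shows that a centered variable with $\mathbb E|\xi|^k\le\frac{k!}2vb^{k-2}$ for all $k\ge2$ satisfies
$$\mathbb Ee^{a\xi}\le e^{a^2v}\qquad\text{for }|a|\le1/(2b).\tag{6}$$

We begin as ADF do. Running the coupled chain from time $t$ shows that $\mathbb E[f(X)\mid X_1,\dots,X_t]$ is $\tau$-Lipschitz in $X_t$. By (5) and (6), the conditional log-Laplace transform at $\pm\lambda$ of the $t$-th martingale increment is at most $\lambda^2\tau^2V_1$ for $t=1$, and at most $\lambda^2\tau^2V_2$ for $t\ge2$. If $\zeta\le1$, then $\log(1+\zeta)\ge\zeta/2$. Hence $\tau^2(V_1+nV_2)\le4V_{(n,m)}$, and the Laplace bound follows.

Suppose now that $\zeta>1$. We keep the bound on the first increment and work conditionally on $X_1$, so that $P_1$ is a point mass. Choose
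$$a_0=\frac1{4M},\qquad r^2=4\ell V_2+64M^2\log^2(1+\zeta),\qquad p=\frac mn.$$
Then $r\ge4M=1/a_0$. By (4), we can apply (6) with $v=4V_2$ and $b=2M$, which gives (A1) and (A2).

For (A3), let $\psi(x)=e^x-1-x$. By (5), $\mathbb E\psi(H_{t,x}/2M)\le V_2/(4M^2)$. Also $\psi(x)\ge e^x/2$ for $x\ge2$. Hence, for $y\ge r$,
$$\ell\,\mathbb P(H_{t,x}>y)\le\frac{\tau V_2}{M^2}e^{-y/(2M)}\le\frac mn\,\zeta^2e^{-r/(4M)}e^{-a_0y}\le p\,e^{-a_0y}.$$

Apply Lemma 3.1 to $\lambda f$, with $\beta=\lambda\ell\le a_0/K$ and $\Gamma=\lambda^2\ell m$. Since $Np\le2m/\ell$, the conditional log-Laplace transform of $f(X)-\mathbb E[f(X)\mid X_1]$ at $\pm\lambda$ is at most
$$3K^2\lambda^2\ell mr^2\le3K^2\lambda^2m\big(16\tau^2V_2+128\tau M^2\log^2(1+\zeta)\big)\le s^2\big(V_{(n,m)}-\tau^2V_1\big).$$
Adding the contribution of the first increment proves the Laplace bound. Markov's inequality with $s=(\sqrt{V_{(n,m)}/u}+\delta)^{-1}$ gives the tail bound. ∎

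A bound $\log\mathbb Ee^{sS_n}\le s^2V$ near $s=0$ implies $\operatorname{Var}S_n\le2V$. The next result therefore shows that (1) is optimal, even for the AR(1) process.

**Proposition 3.1.** *Let $V_1,V_2\le M^2$, and let $m$ be an integer with $16\tau\le m\le n$. There are a real chain $X_t=\rho X_{t-1}+\varepsilon_t$ with i.i.d. noise satisfying (5), and a function $f\in\mathcal L_m$, such that*
$$\operatorname{Var}f(X)\ge V_{(n,m)}/1300.$$

### 3.3 Talagrand and sub-Gaussian inequalities

We give two further consequences of Lemma 3.1, both proved in Section 5. For bounded transitions the logarithm disappears. For a nonempty Borel set $A\subset\mathcal X^n$, define the convex distance
$$d_c(x,A)=\sup_{c\in[0,\infty)^n,\ |c|\le1}\ \inf_{y\in A}\ \sum_tc_t\,d(x_t,y_t).$$

**Proposition 3.2.** *Assume (2), and suppose that $H_{t,x}\le D$ almost surely for all $t,x$. Put $W=8K^2\tau^2D^2$. If $f$ has a measurable slope $c$ and $f(X)$ is integrable, then for all $s\ge0$,*
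$$\mathbb E\exp\big(sS_n-s^2W|c(X)|^2\big)\le1,\qquad\mathbb Ee^{-sS_n}\le\exp\big(s^2W\,\mathbb E|c(X)|^2\big).$$
*Moreover, for all $y\ge0$,*
$$\mathbb P(X\in A)\,\mathbb P\big(d_c(X,A)\ge y\big)\le e^{-y^2/(8W)}.$$

The order of $W$ is optimal. Indeed, for the AR(1) process with symmetric noise $\pm D$, the variance of $n^{-1/2}\sum_tX_t$ is at least $\tau^2D^2/8$.

**Proposition 3.3.** *Assume (2), and suppose that $\mathbb E\exp(H_{t,x}^2/\sigma^2)\le2$ for all $t,x$. Then, for $f\in\mathcal L_m$ and $u>0$,*
$$\mathbb P\Big(\pm S_n\ge C_0\,\sigma\sqrt{m\tau u\,\big(\tau+\log(2+n/u)\big)}\Big)\le e^{-u}.$$

For $\rho=0$ and $m=1$, this is the optimal order found by Huang and Tikhomirov (2023) for independent variables.

## 4 Application to periodic autoregressive models

### 4.1 Context

Let $X$ take values in a Euclidean space and satisfy (2) and (5). One example is
$$X_t=f_t^*(X_{t-1})+\sigma_t(X_{t-1})\varepsilon_t,$$
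where $X_1$ and the i.i.d. noise have an exponential moment, the scalar functions $\sigma_t$ are uniformly bounded, and $\operatorname{Lip}(f_t^*)+\operatorname{Lip}(\sigma_t)\mathbb E\|\varepsilon_t\|\le\rho$. Such a chain need not contract pathwise or in $L^2$.

Let $\mathcal F$ be a finite set of 1-Lipschitz predictors and $\varphi$ an $L$-Lipschitz loss. Extend $f_{1:T}\in\mathcal F^T$ periodically. When large errors matter most, a natural criterion is the mean of the $k$ largest losses:
$$\hat R_k(f_{1:T})=\frac1k\max_{J\subset\{2,\dots,n\},\,|J|=k}\ \sum_{t\in J}\varphi\big(X_t-f_t(X_{t-1})\big),\qquad R_k(f_{1:T})=\mathbb E\hat R_k(f_{1:T}).$$
The risk studied by ADF is the case $k=n-1$.

### 4.2 Period and model selection

Fix $\eta\in(0,1)$ and put
$$u_T=T\log(2|\mathcal F|)+\log\frac2\eta,\qquad \operatorname{pen}(T)=\frac{2LC_0}k\Big(2\sqrt{V_{(n,k)}u_T}+\delta u_T\Big).$$
Let $\hat f$ minimize $\hat R_k(f_{1:T})+\operatorname{pen}(T)$ over $T\le n$ and $f_{1:T}\in\mathcal F^T$.

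**Corollary 4.1.** *With probability at least $1-\eta$,*
$$R_k(\hat f)\le\min_{T\le n}\ \min_{f_{1:T}\in\mathcal F^T}\big\{R_k(f_{1:T})+2\operatorname{pen}(T)\big\}.$$

For fixed $T$, $\eta$, $\mathcal F$ and chain parameters with $\rho<1$, the penalty tends to zero as soon as $k/\log^2n\to\infty$. The inequality of ADF would require $k/\sqrt n\to\infty$.

## 5 Proofs

We first prove four lemmas, all under (2) and (A1)–(A3). Times after $n$ are ignored.

**Lemma 5.1.** *Run the coupled chain $(Y_t,Y_t')$ from a fixed pair at time $s$, and put $d_t=d(Y_t,Y_t')$.*

1. *$\mathbb E\max_{s\le t\le s+\ell}d_t\le d_s+3r$.*
2. *If $s=\max B_j$ and $1\le k\le N-j$, then $D_k=\max_{t\in B_{j+k}}d_t$ satisfies $\|D_k\|_2\le3(3/4)^k(d_s+7r)$.*

*Proof.* Let $\xi_t$ be $d_t$ minus its conditional mean given the past. Then $d_t\le\rho d_{t-1}+\xi_t$. Letting $a\to0$ in (A2) gives $\mathbb E\xi_t^2\le2r^2/\ell$. Point 1 follows from Doob's $L^2$ inequality, because $2\sqrt2\le3$.

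For Point 2, let $\Sigma=\sum_tw_t\xi_t$ with deterministic weights satisfying $|w_t|\le1$ and $\sum_t w_t^2\le\ell$. By (A2), $\mathbb E\cosh(\Sigma/r)\le e$. Hence $\mathbb E\Sigma^4\le24(e-1)r^4\le(3r)^4$.

Here $N\ge2$, so $\ell\ge(1-\rho)^{-1}$ and $\rho^\ell\le e^{-1}$. Put $s'=s+(k-1)\ell$. The weights $w_t=\rho^{s'-t}$, for $s<t\le s'$, give $\|d_{s'}\|_4\le d_s+3r$. Doob's $L^4$ inequality on $B_{j+k}$ then gives $\|D_k\|_4\le R:=d_s+7r$.

Since $(d_t)$ is a nonnegative supermartingale, we also have $\mathbb P(D_k>y)\le\mathbb Ed_{s'}/y\le e^{1-k}R/y$. Splitting at $y_0=Re^{(k-1)/3}$,
$$\mathbb ED_k^2=\int_0^\infty2y\,\mathbb P(D_k>y)\,dy\le2y_0e^{1-k}R+\frac{R^4}{y_0^2}=3e^{2(1-k)/3}R^2.$$
Finally, $\sqrt3\,e^{1/3}\le3$ and $e^{-1/3}\le3/4$. ∎

In the next three lemmas, $B=\{s+1,\dots,s'\}$ is an interval of length at most $\ell$, and $\mu$ is the law of $(X_t)_{t\in B}$ started from an arbitrary state at time $s$. On $\mathcal X^B$ put
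$$d_\infty(z,z')=\max_{t\in B}d(z_t,z_t'),\qquad\Delta(z,z')=\frac{d_\infty(z,z')+7r}{80r}.$$
For $x\ge0$, let $I(x)=\sup_{0\le\alpha\le a_0r}(\alpha x-\alpha^2)$. This function is continuous, nonnegative and nondecreasing, with $I(1)=1/4$ and $I(x)\ge x-1$.

**Lemma 5.2.** *If $\phi$ is bounded and 1-Lipschitz for $d_\infty$, then for real $a\in[0,a_0]$,*
$$\log\mathbb E_\mu e^{a(\phi-\mathbb E_\mu\phi)}\le3ar+a^2r^2.$$

*Proof.* Let $a>0$, and let $\nu$ be the probability measure proportional to $e^{a\phi}\mu$. Write $\nu_t$ for its conditional law at time $t$ given the earlier coordinates $y_{<t}$. The variational formula for relative entropy, (A1) and Kantorovich duality give
$$aW_1\big(\nu_t,P_t(y_{t-1},\cdot)\big)\le\operatorname{KL}\big(\nu_t\,|\,P_t(y_{t-1},\cdot)\big)+a^2r^2/\ell.\tag{7}$$

Start $Y$ and $Y'$ from the given state at time $s$. Given the past, draw $(Y_t,Y_t^\circ,Y_t')$ so that

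- $(Y_t,Y_t^\circ)$ is an optimal coupling of $\nu_t(\cdot\mid Y_{<t})$ and $P_t(Y_{t-1},\cdot)$;
- $(Y_t^\circ,Y_t')$ has law $\Pi_t(Y_{t-1},Y_{t-1}',\cdot)$.

This is possible by the gluing lemma, since optimal couplings on Polish spaces can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22). Then $Y\sim\nu$, $Y'\sim\mu$, and
$$d(Y_t,Y_t')\le d(Y_{t-1},Y_{t-1}')+d(Y_t,Y_t^\circ)+\xi_t,$$
where $\xi_t$ is $d(Y_t^\circ,Y_t')$ minus its conditional mean. We sum (7) using the chain rule for entropy, and treat the $\xi_t$ by Doob's inequality as in Lemma 5.1. This yields
$$a(\mathbb E_\nu\phi-\mathbb E_\mu\phi)\le a\,\mathbb Ed_\infty(Y,Y')\le\operatorname{KL}(\nu|\mu)+a^2r^2+3ar.$$
To conclude, use $\log\mathbb E_\mu e^{a\phi}=a\mathbb E_\nu\phi-\operatorname{KL}(\nu|\mu)$. ∎

**Lemma 5.3.** *Let $x\ge1$, and let $A,A'$ be Borel sets with $\Delta\ge x$ on $A\times A'$. Then*
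$$\min\{\mu(A),\mu(A')\}\le\frac{e^{-I(x)}}{18}\Big(\mu\big((A\cup A')^c\big)+p\Big).$$

*Proof.* We may assume that both sets are nonempty. They are at $d_\infty$-distance at least $\Lambda=48rx$. Put
$$q=\inf_{0\le a\le a_0}e^{a^2r^2-a\Lambda/8}=\inf_{0\le\alpha\le a_0r}e^{\alpha^2-6\alpha x}.$$
For $\alpha'\in[0,a_0r]$, the choice $\alpha=\max(\alpha',1)$ makes the exponent at most $\alpha'^2-\alpha'x-4$. Thus $q\le e^{-4-I(x)}$.

The function $\phi=\min\{d_\infty(\cdot,A),\Lambda\}$ is 1-Lipschitz, equals $0$ on $A$, and equals $\Lambda$ on $A'$. Replacing $\phi$ by $\Lambda-\phi$ and exchanging the sets if necessary, assume $\mathbb E_\mu\phi\le\Lambda/2$. Let $\phi_t$ be the conditional mean of $\phi$ given the coordinates up to time $t$, defined everywhere through the kernels. Apply Lemma 5.2 to the remaining coordinates. Since $3r\le\Lambda/8$, each of the two events
$$\{\phi-\phi_t\ge\Lambda/4\},\qquad\{\phi-\phi_t\le-\Lambda/4\}\tag{8}$$
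has conditional probability at most $q$.

Next we bound the jumps of $(\phi_t)$. Fix the coordinates before $t$ and regard $\phi_t$ as a function of the coordinate at time $t$. Lemma 5.1 gives $|\phi_t(y)-\phi_t(y')|\le d(y,y')+3r$. So the 1-Lipschitz function $h(y)=\inf_{y'}\{\phi_t(y')+d(y,y')\}$ satisfies $h\le\phi_t\le h+3r$. It follows that
$$\phi_t-\phi_{t-1}\le h(X_t)-P_th(X_{t-1})+3r.$$
As $\Lambda/4-3r\ge\Lambda/8\ge r$, (A3) and a union bound show that
$$E=\{\phi_t-\phi_{t-1}>\Lambda/4\text{ for some }t\in B\}$$
has probability at most $pq$.

Let $t^*$ be the first $t\in B$ with $\phi_t>\Lambda/2$. Let $G$ be the event that $t^*$ exists and $\phi_{t^*}\le3\Lambda/4$. Then $A'\subset G\cup E$. On $G$, the bounds for (8) show that $A$ and $A'$ each have conditional probability at most $q$ given the path up to $t^*$. Therefore
$$\mu(A'\cap G)\le q\mu(G),\qquad\mu\big((A\cup A')^c\big)\ge(1-2q)\mu(G)\ge\mu(G)/2.$$
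Hence $\mu(A')\le2q\,\mu((A\cup A')^c)+pq$. The claim follows from $2e^{-4}<1/18$. ∎

**Lemma 5.4.** *Let $\kappa=10^{-3}$, $0<\bar b\le\kappa a_0r$ and $\eta=\min(\bar b,\kappa)$. Let $v,g,b$ be real measurable functions on $\mathcal X^B$, with $0\le b\le\bar b$, such that for all $z,z'$,*
$$g(z)-v(z)\ge\frac{b(z)^2}{\kappa^2},\qquad v(z)-g(z')\le b(z)\Delta(z,z')-\frac{b(z)^2}{\kappa^2}.\tag{9}$$
*Then $\mathbb E_\mu e^v\;\mathbb E_\mu e^{-g}\le\exp(100p\eta^2)$.*

*Proof.* Subtract the same constant from $v$ and $g$ so that $0$ is a median of the average of their two laws. Then
$$\mu(v>0)\le\mu(g\le0),\qquad\mu(g<0)\le\mu(v\ge0).\tag{10}$$
Put $\gamma=g-v\ge0$, and let $\omega=\max(v,-g,0)$ be the distance from $0$ to the interval $[v,g]$. Define
$$\mathcal E=\mathbb E_\mu\min(\gamma,1),\qquad J=\mathbb E_\mu\big[\min(\omega,\eta)^2\big].$$
By (9) and $\eta\le\kappa$,
$$\mathbb E_\mu\big[\min(b,\eta)^2\big]\le\kappa^2\mathcal E,\qquad\mathbb E_\mu\big[\min(\gamma,\eta)^2\big]\le\kappa\mathcal E.\tag{11}$$

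*Small values of $\omega$.* Let $y>0$. Take $A=\{g\le2y\}$ and $A'=\{v>3y,\ b\le y\}$. By (9), $\Delta\ge1$ on $A\times A'$. By (10), $\mu(A')\le\mu(A)$. Also $A^c\subset\{v>y\}\cup\{\gamma>y\}$. Lemma 5.3 gives
$$\mu(v>3y)\le\mu(b>y)+\tfrac1{18}\big[\mu(v>y)+\mu(\gamma>y)+p\big].$$
Now take $A=\{v\ge-2y,\ b\le y\}$ and $A'=\{g<-3y\}$. Again $\Delta\ge1$ on $A\times A'$, and (10) gives $\mu(A')\le\mu(A)+\mu(b>y)$. Hence
$$\mu(g<-3y)\le\mu(b>y)+\tfrac1{18}\big[\mu(g<-y)+\mu(\gamma>y)+\mu(b>y)+p\big].$$
Adding the two bounds,
$$\mu(\omega>3y)\le\tfrac1{18}\mu(\omega>y)+3\mu(b>y)+\tfrac19\mu(\gamma>y)+\tfrac19p.$$
Integrate against $2y\,dy$ on $(0,\eta)$. The left side gives at least $J/9$. By (11),
$$J\le(54\kappa^2+2\kappa)\mathcal E+2p\eta^2\le3\kappa\mathcal E+2p\eta^2.\tag{12}$$

*Large values of $\omega$.* We have
$$v(z)-g(z')\le\eta\big(1+I(\Delta(z,z'))\big).\tag{13}$$
If $\eta=\bar b$, this follows from (9) and $x\le1+I(x)$. If $\eta=\kappa$, write $b(z)=\kappa\alpha$ with $\alpha\le a_0r$, and use $\kappa\alpha x-\alpha^2\le\kappa I(x)$.

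For an integer $k\ge1$, choose $x_k\ge1$ with $I(x_k)=k$. By (13), $\Delta\ge x_k$ between $\{g\le2\eta\}$ and $\{v>(k+3)\eta\}$. The same holds between $\{v\ge-2\eta\}$ and $\{g<-(k+3)\eta\}$. In each pair the second set has the smaller measure, by (10). Two applications of Lemma 5.3 give
$$\mu\big(\omega>(k+3)\eta\big)\le\frac{e^{-k}}{18}Q,\qquad Q=\mu(\omega>\eta)+2\mu(\gamma>\eta)+2p.$$
By (11), $\eta^2Q\le J+2\kappa\mathcal E+2p\eta^2$. On $\{\omega\le4\eta\}$ we have $\omega^2e^\omega\le17\min(\omega,\eta)^2$. Moreover, $\sum_{k\ge1}(k+4)^2e^{(k+4)\kappa-k}<36$. Together with (12), these bounds give
$$\mathbb E_\mu[\omega^2e^\omega]\le17J+2\eta^2Q\le61\kappa\mathcal E+42p\eta^2.\tag{14}$$

*Conclusion.* We have $e^v+e^{-g}\le e^\omega+e^{-\omega-\gamma}$. This is an equality if $\omega>0$, and follows from $(1-e^v)(1-e^{-g})\ge0$ if $\omega=0$. The quantity $y=1-e^{-\gamma}$ lies between $\frac12\min(\gamma,1)$ and $1$, and satisfies $e^{-\omega}y\ge y-\omega y\ge y/2-\omega^2/2$. Therefore
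$$e^v+e^{-g}-2\le(e^\omega+e^{-\omega}-2)-e^{-\omega}y\le2\omega^2e^\omega-\tfrac14\min(\gamma,1).$$
By (14) and $122\kappa<1/4$, we get $\mathbb E_\mu e^v+\mathbb E_\mu e^{-g}-2\le84p\eta^2$. The claim follows from $xx'\le e^{x+x'-2}$ for $x,x'\ge0$. ∎

**Proof of Lemma 3.1.** *Finite maxima.* Consider finitely many functions $f_i$, each with a constant slope $c^i$. Put $w_j^i=\sum_{t\in B_j}c_t^i$, with $w_j^i=0$ for $j>N$, and assume $w_j^i\le\beta$. Define
$$Z=\max_if_i(X),\qquad\tilde Z=\max_i\Big\{f_i(X)-K^2r^2\sum_j(w_j^i)^2\Big\}.$$
These variables are integrable from any starting state, by (2) and the first moment assumption. We claim that
$$\log\mathbb Ee^{\tilde Z}\le\mathbb EZ+\mathcal R,\qquad\log\mathbb Ee^{-Z}\le-\mathbb E\tilde Z+\mathcal R.\tag{15}$$

Put
$$\theta_j^i=\frac{K^2r^2}4\sum_{k\ge0}(3/4)^k(w_{j+k}^i)^2.$$
Then $\theta_j^i\le K^2r^2\beta^2$ and $\sum_j\theta_j^i\le K^2r^2\sum_j(w_j^i)^2$.

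Fix $j$, the path before $B_j$, and arbitrary constants $e_i$. Let $\mu$ be the conditional law of the block $B_j$. Write $\mathbb E_z$ for expectation given the fixed past and the value $z$ of this block. Let $\iota=\iota(X)$ be the least index maximizing $f_i(X)-e_i-\theta_j^i$, and set
$$v(z)=\mathbb E_z\big[f_\iota(X)-e_\iota-\theta_j^\iota\big],\qquad g(z)=\mathbb E_z\max_i\{f_i(X)-e_i\},\qquad b(z)=\kappa\sqrt{\mathbb E_z\theta_j^\iota}.$$
The first inequality in (9) is immediate.

For the second, extend $z$ and $z'$ to full paths $Y,Y'$, using the common past and then the coupled chain. Put $D_k=\max_{t\in B_{j+k}}d(Y_t,Y_t')$. By Lemma 5.1,
$$\|D_k\|_2\le240r(3/4)^k\Delta(z,z'),$$
and this is trivially true for $k=0$. Use the index $\iota=\iota(Y)$ on both paths. Two applications of the Cauchy–Schwarz inequality give
$$\begin{aligned}
v(z)-g(z')+\frac{b(z)^2}{\kappa^2}&\le\mathbb E\big[f_\iota(Y)-f_\iota(Y')\big]\le\sum_{k\ge0}\|w_{j+k}^\iota\|_2\,\|D_k\|_2\\
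&\le240r\,\Delta(z,z')\,\frac{4\sqrt{\mathbb E_z\theta_j^\iota}}{Kr}\le b(z)\Delta(z,z').
\end{aligned}$$

Lemma 5.4 applies with $\bar b=\kappa Kr\beta$, for which $100p\eta^2\le\mathcal R/N$. Applying Jensen's inequality to either factor in its conclusion,
$$\log\mathbb E_\mu e^v\le\mathbb E_\mu g+\mathcal R/N,\qquad\log\mathbb E_\mu e^{-g}\le-\mathbb E_\mu v+\mathcal R/N.\tag{16}$$

Let $\mathcal G_j$ be the $\sigma$-field generated by the first $j$ blocks, and define
$$U_j=\mathbb E\Big[\max_i\Big\{f_i(X)-\sum_{k\le j}\theta_k^i\Big\}\,\Big|\,\mathcal G_j\Big],\qquad U_j'=\mathbb E\Big[\max_i\Big\{f_i(X)-\sum_{k>j}\theta_k^i\Big\}\,\Big|\,\mathcal G_j\Big].$$
Use the first part of (16) with $e_i=\sum_{k<j}\theta_k^i$, and the second with $e_i=\sum_{k>j}\theta_k^i$. This gives
$$\mathbb E[e^{U_j}\mid\mathcal G_{j-1}]\le e^{U_{j-1}+\mathcal R/N},\qquad\mathbb E[e^{-U_j'}\mid\mathcal G_{j-1}]\le e^{-U_{j-1}'+\mathcal R/N}.$$
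Now $U_0=\mathbb EZ$, $U_N\ge\tilde Z$, $U_0'\ge\mathbb E\tilde Z$ and $U_N'=Z$. Iterating proves (15).

*General $f$.* Choose a sequence $(x^i)$ such that the points $(x^i,f(x^i),c(x^i))$ are dense in the separable set $\{(x,f(x),c(x)):x\in\mathcal X^n\}$. Put
$$f_i(y)=f(x^i)-\sum_tc_t(x^i)\,d(x_t^i,y_t).$$
Then $f_i\le f$, and $f_i$ has the constant slope $c(x^i)$. Form $Z$ and $\tilde Z$ from the first $k$ functions and let $k\to\infty$. By density, $Z$ increases to $f(X)$, and $\tilde Z$ increases to a limit that is at least $f(X)-K^2r^2\Gamma(X)$. The lemma follows from (15) by monotone convergence, using $e^{-f(X)}\le e^{-Z}$ for the second inequality. ∎

**Proof of Proposition 3.1.** By (3), $m\ge8\ell$. We give one example for each term of (1).

First let $X_1=\pm\sqrt{V_1}$ and $\varepsilon_t=\pm\sqrt{V_2}$, with independent symmetric signs, and take $f(x)=\sum_{t\le m}x_t$. Condition (5) holds because $V_1,V_2\le M^2$. By (3),
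$$\operatorname{Var}f(X)\ge\frac{\ell^2}4\big(V_1+(m-\ell)V_2\big)\ge\frac{\tau^2}5(V_1+mV_2).$$

The second example uses rare two-point noise, as Huang and Tikhomirov (2023) do for independent variables. Let $\zeta$ be as in the proof of Theorem 3.1, and put $b=M\log(1+\zeta)$ and $\pi=m/(16n\ell)$. Let $X_1=0$, and let $\varepsilon_t$ equal $b$ with probability $\pi$ and $0$ otherwise. For $k\ge2$ we have $(b/M)^k/k!\le\zeta-\log(1+\zeta)\le\zeta^2/2$. Therefore
$$\mathbb EH_{t,x}^k\le2\pi b^k\le\pi k!M^k\zeta^2\le\frac{k!}2V_2M^{k-2}.$$

Let $f$ be the sum of the $m$ largest coordinates. Then $f(x)=\min_\theta\{m\theta+\sum_t(x_t-\theta)_+\}$, and the minimum is attained at the $m$-th largest coordinate.

Fix $2\le t\le n-\ell+1$. Let $x\le x'$ be the paths obtained by setting $\varepsilon_t=0$ and $\varepsilon_t=b$. By Markov's inequality, with probability at least $1/2$ at most $m/(8\ell)$ other noise variables are nonzero. On this event $\sum_ix_i'\le bm/4$, so the $m$-th largest coordinate $\theta$ of $x'$ is at most $b/4$. Using this $\theta$ for both paths, and $x\ge0$, we get
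$$f(x')-f(x)\ge\sum_{i<\ell}(b\rho^i-\theta)\ge b\ell/4.$$
Off this event the difference is nonnegative. The centered variables $\mathbb E[S_n\mid\varepsilon_t]$ are orthogonal projections of $S_n$ on mutually orthogonal subspaces, so
$$\operatorname{Var}f(X)\ge(n-\ell)\,\pi(1-\pi)\,(b\ell/8)^2\ge m\tau b^2/1250.$$
One of the two examples therefore has variance at least $V_{(n,m)}/1255$. ∎

**Proof of Proposition 3.2.** The centered variables in (A1) and (A2) are bounded by $2D$. By Hoeffding's lemma, (A1)–(A3) hold with $a_0=\infty$, $r^2=2\ell D^2$ and $p=0$. Lemma 3.1, applied to $sf$ with $\Gamma=s^2\ell|c|^2$, gives the first two bounds.

In the definition of $d_c(x,A)$, the infimum is upper semicontinuous in $c$, so the supremum is attained at some $c(x)$. By the triangle inequality, $c$ is a slope of $f=d_c(\cdot,A)$. Thus $f\in\mathcal L_1$, and Lemma 3.1 with $\Gamma=s^2\ell$ gives $\mathbb Ee^{\pm sS_n}\le e^{s^2W}$. Since $f$ vanishes on $A$,
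$$\mathbb P(X\in A)\,\mathbb P(f(X)\ge y)\le e^{-sy}\,\mathbb Ee^{-sS_n}\,\mathbb Ee^{sS_n}\le e^{2s^2W-sy}.$$
Take $s=y/(4W)$. ∎

**Proof of Proposition 3.3.** By (4), the centered variables in (A1) and (A2) satisfy $\mathbb Ee^{\xi^2/(4\sigma^2)}\le2$. This implies $\mathbb Ee^{a\xi}\le e^{4\sigma^2a^2}$ for all $a$. To see it, use $e^x\le x+e^{x^2}$ and Jensen's inequality when $2\sigma|a|\le1$, and $a\xi\le a^2\sigma^2+\xi^2/(4\sigma^2)$ otherwise. Take
$$a_0=\infty,\qquad r^2=4\sigma^2\big(\ell+\log(2+n/u)\big),\qquad p=2\ell e^{-r^2/(2\sigma^2)}.$$
Then (A1) and (A2) hold. So does (A3), because for $y\ge r$,
$$\ell\,\mathbb P(H_{t,x}>y)\le2\ell e^{-y^2/\sigma^2}\le pe^{-y^2/(4r^2)}\le pe^{a^2r^2-|a|y}.$$
Moreover, $Np\le4ne^{-2}(2+n/u)^{-2}\le u$. Lemma 3.1 gives $\log\mathbb Ee^{\pm sS_n}\le K^2r^2\ell ms^2+u$ for all $s\ge0$. Hence $\mathbb P(\pm S_n\ge Kr\sqrt{8\ell mu})\le e^{-u}$, and we conclude with $\ell\le2\tau$. ∎

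**Proof of Corollary 4.1.** Fix $f_{1:T}$, and let $J$ be a maximizing set for the path $x$. The function $k\hat R_k(f_{1:T})/(2L)$ has the slope
$$c_t(x)=\tfrac12\big(\mathbf 1_{t\in J}+\mathbf 1_{t+1\in J}\big),$$
so it belongs to $\mathcal L_k$. We have $\sum_T2|\mathcal F|^Te^{-u_T}\le\eta$. By Theorem 3.1 and a union bound, with probability at least $1-\eta$,
$$|\hat R_k(f_{1:T})-R_k(f_{1:T})|\le\operatorname{pen}(T)\qquad\text{for all }T\text{ and }f_{1:T}.$$
On this event, writing $\hat T$ for the selected period, we have for every $T$ and $f_{1:T}$
$$R_k(\hat f)\le\hat R_k(\hat f)+\operatorname{pen}(\hat T)\le\hat R_k(f_{1:T})+\operatorname{pen}(T)\le R_k(f_{1:T})+2\operatorname{pen}(T).\qquad∎$$
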